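# On Maximin Designs for Testing the Degree of a Polynomial on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**—Malyutov proved that a product of Chebyshev designs maximizes the minimal power of testing the one or two highest degrees of a multivariate polynomial regression on a cube. We derive this theorem, including the exact variances, from a single expansion of the response over roots of unity. The tested coefficients are, up to powers of 2, its highest Fourier coefficients. The information on each of them is therefore found by counting signs.

KEYWORDS: Maximin design, non-centrality parameter, multivariate polynomial regression, discrimination, roots of unity.

## 1. INTRODUCTION

The paper [9], following the preprint [8], constructs maximin designs for deciding whether a polynomial model of lower degree is adequate. Its central result, Theorem 4.1, covers any degree and any number of factors on a cube. The proof there develops discrete orthogonality successively for sines and cosines, for Chebyshev polynomials and for their products. It then projects the tested monomials one at a time and certifies a saddle pair by an equivalence theorem. The last assertion, on a minimal determinant, is left to the reader. We know of no other proof. The related papers [1, 2, 7] treat polynomial regression on a cube under different criteria.

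We replace this chain by one identity, formula (3) below. The bound for all designs follows from it because $|\cos t|\le1$. Its attainment and all the variances follow by Parseval's equality. Neither orthogonal polynomials nor equivalence and minimax theorems are needed, and there is no preliminary one-dimensional theory.

The ingredients have known sources. The cosine substitution and the least favourable alternative $x_1^d$ are those of [9]. Reading the leading coefficients of a multivariate polynomial from its exponential expansion is Visser's device [10]. Bounding information by a uniform approximation error goes back to Kiefer and Wolfowitz [5]; for uniform approximation of monomials on a cube, see [3, 4]. Group characters are a standard tool for factorial designs [6]. Our contribution is the short proof obtained by combining these ideas.

Section 2 states the problem, and Section 3 proves the theorem. Section 4, which that proof does not use, recovers the results of [9] on Box's design and on the torus. Regression on a ball is not considered.

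## 2. DISCRIMINATION BETWEEN TWO POLYNOMIAL MODELS

Let $X=[-1,1]^n$, and let $P_j$ be the space of real polynomials of total degree at most $j$, with $P_{-1}=\{0\}$. For $m\in\mathbb Z^n$, write
$$m^+=(|m_1|,\dots,|m_n|),\qquad |m|=\sum_i|m_i|,$$
and let $s(m)$ be the number of non-zero coordinates of $m$. The coordinate unit vectors are $e_1,\dots,e_n$.

Measurements are independent and normal, with variance $\sigma^2$ and mean
$$\eta(x)=\sum_{\nu\ge0,\ |\nu|\le d}\theta_\nu x^\nu,\qquad d\ge1 .$$
The hypothesis is $\eta\in P_{d-k}$, that is, $\theta_{(1)}=0$, where $\theta_{(1)}=(\theta_\nu)_{|\nu|>d-k}$.

A design $\varepsilon$ is a probability measure on $X$. The power of the F-test increases with the non-centrality parameter $\Delta$, given per measurement by
$$\sigma^2\Delta(\varepsilon,\theta_{(1)})=\min_{q\in P_{d-k}}\int(\eta-q)^2\,d\varepsilon. \tag{1}$$
A design is *maximin* if it maximizes $\min\{\Delta(\varepsilon,\theta_{(1)}):\|\theta_{(1)}\|=1\}$. The norm is Euclidean unless stated otherwise. All designs compete, including singular ones.

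Let $M(\varepsilon)$ be the Gram matrix of the monomials in $L^2(\varepsilon)$. If it is non-singular, the normalized covariance matrix of the least squares estimates (LSE) is $D=\sigma^2M^{-1}$. Let $D_1$ be its block for $\theta_{(1)}$. The minimum in (1) is given by a Schur complement of $M$, so
$$\Delta(\varepsilon,\theta_{(1)})=\theta_{(1)}^TD_1^{-1}(\varepsilon)\,\theta_{(1)}. \tag{2}$$

## 3. ALGEBRAIC REGRESSION ON A CUBE

Let $z$ be uniformly distributed on the group
$$G=\{z\in\mathbb C^n:\ z_1^{2d}=\dots=z_n^{2d}=1\},$$
and let $\zeta_d^n$ be the distribution of $(\operatorname{Re}z_1,\dots,\operatorname{Re}z_n)$. This is the product Chebyshev design of [9]: each factor has weight $1/(2d)$ at $\pm1$ and weight $1/d$ at $\cos(j\pi/d)$, $0<j<d$. The matrix $M(\zeta_d^n)$ is non-singular, since no non-zero element of $P_d$ vanishes on a full grid with $d+1$ levels per factor.

**Theorem 3.1** ([9], Theorem 4.1). *Let $k=1$ or $2$.*

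(i) *The design $\zeta_d^n$ is maximin, and the maximin value is $4^{1-d}\sigma^{-2}$.*

(ii) *The matrix $D_1(\zeta_d^n)$ is diagonal with entries $\sigma^2/\lambda_\nu$, where*
$$\lambda_\nu=\begin{cases}4^{1-d},&\text{if }\nu=de_i\text{ for some }i,\\ 2^{s(\nu)}\,4^{-|\nu|},&\text{otherwise.}\end{cases}$$

(iii) *If $d=2$ and $k=1$, this design has $D_1=4\sigma^2I$, $\Delta=(2\sigma)^{-2}$ whenever $\|\theta_{(1)}\|=1$, and $\operatorname{Var}\hat\theta_0=(n+1)\sigma^2$. Among all designs under which the intercept $\theta_0$ and the coefficients $\theta_{ii}$ of $x_i^2$ are estimable, it minimizes the determinant of the covariance matrix of their LSE.*

In [9], the variances in (ii) are misprinted with $\lambda_\nu$ in place of $1/\lambda_\nu$, as comparison with (iii) shows.

**Proof.** *The expansion.* Put $x_i=(z_i+z_i^{-1})/2$ with $|z_i|=1$, and multiply out:
$$\eta=\sum_\nu 2^{-|\nu|}\theta_\nu\prod_i(z_i+z_i^{-1})^{\nu_i}=\sum_{|m|\le d}c_mz^m .$$
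The product indexed by $\nu$ contains $z^m$ only if all the differences $\nu_i-|m_i|$ are even and non-negative. When $|m|>d-k$, their sum is at most $k-1\le1$. Then $\nu=m^+$, and $z^m$ occurs in that product exactly once. Hence
$$\eta=q+r,\qquad r=\sum_{d-k<|m|\le d}2^{-|m|}\,\theta_{m^+}\,z^m, \tag{3}$$
where $q=\sum_{|m|\le d-k}c_mz^m$. We have $q\in P_{d-k}$, because $c_m$ depends only on $m^+$ and $z_i^j+z_i^{-j}$ is a real polynomial of degree $j$ in $x_i$.

*An arbitrary design.* For $\eta=x_1^d$, formula (3) gives $r=2^{1-d}\operatorname{Re}z_1^d$. By (1), at this alternative every design satisfies
$$\sigma^2\Delta\le\int r^2\,d\varepsilon\le4^{1-d}. \tag{4}$$

*The design $\zeta_d^n$.* Let $\eta$ be arbitrary again. On $G$, the characters $z^m$ and $z^{m'}$ coincide if $m\equiv m'\pmod{2d}$, and are orthogonal otherwise. Two distinct exponents with $|m|,|m'|\le d$ can be congruent only if some coordinate is $d$ in one and $-d$ in the other. Thus the only coincidences are $z_i^d=z_i^{-d}$, and both these terms belong to $r$.

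Elements of $P_{d-k}$ involve only exponents with $|m|\le d-k$, so they are orthogonal to $r$. The minimum in (1) is therefore the mean of $r^2$ over $G$.

In (3), the coefficient $2^{-|\nu|}\theta_\nu$ multiplies $2^{s(\nu)}$ characters, one for each choice of signs. They are distinct unless $\nu=de_i$, when the two terms merge into $2^{1-d}\theta_\nu z_i^d$. Parseval's equality gives
$$\sigma^2\Delta(\zeta_d^n,\theta_{(1)})=\sum_{d-k<|\nu|\le d}\lambda_\nu\theta_\nu^2. \tag{5}$$
By (2), this is (ii).

A tested index other than the $de_i$ has either $|\nu|=d-1$ or $s(\nu)\ge2$. In both cases $\lambda_\nu\ge4^{1-d}$. So (5) is at least $4^{1-d}\|\theta_{(1)}\|^2$, which together with (4) proves (i).

*The quadratic case.* The values of $D_1$ and $\Delta$ in (iii) follow from (ii). Replace the regressors $x_i^2$ by $u_i=x_i^2-\frac12$, so that the intercept becomes $\beta=\theta_0+\frac12\sum\theta_{ii}$. This change of parameters has determinant 1. We may therefore work with the covariance matrix $S$ of $(\hat\beta,\hat\theta_{11},\dots,\hat\theta_{nn})$.

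On $G$ we have $u_i=z_i^2/2$, and the regressors $1,\ x_i,\ x_ix_j\ (i<j),\ u_i$ involve disjoint sets of characters. They are thus orthogonal, and $S(\zeta_2^n)=\sigma^2\operatorname{diag}(1,4,\dots,4)$. In particular, $\hat\theta_0=\hat\beta-\frac12\sum\hat\theta_{ii}$ has variance $(n+1)\sigma^2$.

For a competing design $\varepsilon$, let $A$ be the Gram matrix of $1,u_1,\dots,u_n$. The estimates remain unbiased in the submodel with only these regressors. Hence $A$ is non-singular, and $S(\varepsilon)-\sigma^2A^{-1}$ is non-negative definite by the Gauss–Markov theorem. By Hadamard's inequality, $\det A\le\prod_i\int u_i^2\,d\varepsilon\le4^{-n}$. Consequently,
$$\det S(\varepsilon)\ge4^n\sigma^{2n+2}=\det S(\zeta_2^n).\qquad\blacksquare$$

The supplements to the theorem given in [9] follow from the same formulas.

**Remark 3.1.** For a maximin design, equality must hold in (4), and likewise for each alternative $x_i^d$. Thus $z_i^d=\pm1$ almost surely, and the design is supported on the grid of $\zeta_d^n$.

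**Remark 3.2.** For $k=2$, the design $\zeta_d^n$ remains maximin under the normalization
$$\sum_{|\nu|=d}\theta_\nu^2+a\sum_{|\nu|=d-1}\theta_\nu^2=1,\qquad 0<a\le2 .$$
If $d\ge2$, indices with $|\nu|=d-1$ have $s(\nu)\ge1$ and so $\lambda_\nu\ge a\,4^{1-d}$. Then (4) and (5) apply as before. If $d=1$, all $\lambda_\nu$ equal 1, and (5) is at least $\min(1,1/a)$. The alternatives $\eta=x_1$ and $\eta=a^{-1/2}$ show that no design guarantees more.

**Remark 3.3.** The one-dimensional Theorem 3.2 of [9] is the case $n=1$. Its first part is Remark 3.2. Its second part, the minimality of $\operatorname{Var}\hat\theta_d$, is (i) with $k=1$.

## 4. TWO RELATED DESIGNS

### 4.1. Box's design

Let $d=2$ and $k=1$, and let $\theta_{ij}$ be the coefficient of $x_ix_j$. The design $\varepsilon^*$ puts half of its mass at the origin and spreads the other half evenly over the vertices of $X$.

**Theorem 4.1** ([9], Theorem 2.2). *The design $\varepsilon^*$ is maximin against the alternatives with $\sum\theta_{ii}^2+2\sum_{i<j}\theta_{ij}^2=1$ in which no two $\theta_{ii}$ have opposite signs.*

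**Proof.** On the support of $\varepsilon^*$, all the $u_i$ equal one function $u=\pm\frac12$. The functions $u$ and $x_ix_j$, $i<j$, are orthogonal to each other and to $P_1$. Hence, as in [9],
$$\sigma^2\Delta=\tfrac14\Big(\sum_i\theta_{ii}\Big)^2+\tfrac12\sum_{i<j}\theta_{ij}^2\ge\tfrac14 .$$
The alternative $x_1^2$ is admissible, so by (4) no design guarantees more. $\blacksquare$

Here (4) replaces the symmetrization and the eigenvalue calculation of [9, Section 2.1].

### 4.2. Trigonometric regression on a torus

Let
$$\eta(t)=\frac{a_0}{\sqrt2}+\sum_{\nu\ge0,\ 0<|\nu|\le d}\big(a_\nu\cos\nu^Tt+b_\nu\sin\nu^Tt\big),$$
and let $\theta_{(1)}$ consist of some of the pairs $(a_\nu,b_\nu)$. In (1), $q$ now ranges over the span of the untested regressors.

**Theorem 4.2** ([9], Theorem 6.1). *The uniform design on an equispaced product grid with at least $2d+1$ levels per coordinate has $D=2\sigma^2I$, is maximin, and minimizes $\det D_1$.*

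**Proof.** The characters $1$ and $e^{\pm i\nu^Tt}$ are distinct on the grid, so $M=I/2$.

For any design, let $C$ be the matrix of the quadratic form $\sigma^2\Delta$. Taking $q=0$ in (1) shows that its two diagonal entries for $a_\nu$ and $b_\nu$ add up to at most $\int(\cos^2\nu^Tt+\sin^2\nu^Tt)\,d\varepsilon=1$. The eigenvalues of $C$ thus have arithmetic mean at most $1/2$, and the same bound holds for their minimum and their geometric mean. The grid attains both bounds, since there $C=\sigma^2D_1^{-1}=I/2$. $\blacksquare$

## REFERENCES

1. Dette H. and Grigoriev Yu. E-optimal designs for second-order response surface models. *Annals of Statistics*, **42**, No. 4, 2014, 1635–1656.

2. Dette H. and Röder I. Optimal discrimination designs for multifactor experiments. *Annals of Statistics*, **25**, No. 3, 1997, 1161–1175.

3. Dressler M., Foucart S., Joldes M., de Klerk E., Lasserre J.B. and Xu Y. Optimization-aided construction of multivariate Chebyshev polynomials. *Journal of Approximation Theory*, **305**, 2025, 106116.

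4. Ehlich H. and Zeller K. Čebyšev-Polynome in mehreren Veränderlichen. *Mathematische Zeitschrift*, **93**, 1966, 142–143.

5. Kiefer J. and Wolfowitz J. Optimum designs in regression problems. *Annals of Mathematical Statistics*, **30**, 1959, 271–294.

6. Kobilinsky A. Complex linear models and cyclic designs. *Linear Algebra and its Applications*, **127**, 1990, 227–282.

7. Lim Y.B. and Studden W.J. Efficient $D_s$-optimal designs for multivariate polynomial regression on the $q$-cube. *Annals of Statistics*, **16**, No. 3, 1988, 1225–1240.

8. Malyutov M.B. Maximin designs for testing degree of a polynomial. In *Design of Optimal Experiments*, Moscow University Press, 1975 (in Russian; cited after [9]).

9. Malyutov M. On testing degree of a multivariate polynomial regression. *Information Processes*, **16**, No. 3, 2016, 247–259.

10. Visser C. A generalization of Tchebychef's inequality to polynomials in more than one variable. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, **49**, 1946, 455–456.
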